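# ONE-PASS RECOVERY OF A PIECEWISE SMOOTH HAMMERSTEIN NONLINEARITY: THE OPTIMAL GLOBAL RATE AND ITS COST IN MEMORY

Claude

*Autonomous unpublished manuscript*

A recursive Haar-type routine is proposed which recovers, up to scale and shift, the whole nonlinearity of a stable Hammerstein system on an interval. The input is i.i.d., with a density bounded away from zero and infinity. The noise is independent of the input and has bounded second moments, but is otherwise arbitrary. The nonlinearity is bounded and has known Hölder smoothness $s$ between a bounded number of unknown break points. Given enough memory, the mean square error after $k$ measurements has the optimal order $k^{-2s/(2s+1)}$, both at each point other than a break point and after integration over the interval. For piecewise-Lipschitz nonlinearities, this improves the integrated error of the semi-recursive Haar scheme from $k^{-1/3}$ to $k^{-2/3}$. When two or more break points are allowed, the least worst-case integrated error attainable in one pass with $B$ bits of memory is shown to be $k^{-2s/(2s+1)}+B^{-2s}+(kB)^{-1/2}$, up to logarithmic factors. Jumps therefore raise the memory exponent needed for the optimal rate exactly when $s>1$.

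**Keywords:** Hammerstein system, nonparametric recursive identification, Haar wavelets, convergence rate, memory constraint.

## 1. Introduction

Relays, quantizers, dead zones and many other static elements are smooth except at a few points, whose positions are seldom known. When such an element is identified from a long stream of data, two demands compete:

- the whole characteristic, including the neighborhoods of its jumps, should be recovered as accurately as if all the data were available;
- only a short summary of the data should be kept.

We determine how far these demands are compatible for the Hammerstein system, in which a static nonlinearity is followed by linear dynamics.

The starting point is the semi-recursive Haar scheme of Śliwiński, Hasiewicz and Wachel (2013). Their Theorem 1 gives convergence in probability at continuity points, and their Theorem 2 gives the rate $k^{-1/3}$ at such points for piecewise-Lipschitz nonlinearities. That rate does not improve with smoothness, and it is not uniform near a jump. A single jump can keep the integrated squared error at order $k^{-1/3}$, the square root of the optimal order (Remark 3).

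The recursive algorithms of Greblicki and Pawlak (1989), Krzyżak (1993), Chen (2004) and Śliwiński (2010) are also analyzed pointwise. Higher smoothness is exploited by the batch wavelet algorithms of Hasiewicz *et al.* (2005). In batch regression, finitely many jumps need not slow the optimal global rate of Stone (1982); see Hall *et al.* (1999). Liautaud *et al.* (2025) obtain minimax regret for an online wavelet algorithm, without a constraint on memory. The closest results under such a constraint are those of Zhang and Simon (2022) and Quan and Lin (2024). For independent data and globally smooth regression functions, they show that memory of order $k^{1/(2s+1)}$ is, up to logarithmic factors, necessary and sufficient for the optimal rate. We know of no corresponding result for functions with jumps.

Our results concern a stable system with an i.i.d. input whose density is bounded away from zero and infinity. The nonlinearity is bounded and $s$-Hölder between at most $N$ break points.

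1. A one-pass algorithm attains the mean integrated squared error $\mathcal O(k^{-2s/(2s+1)})$, uniformly over the class and without a logarithmic factor. It attains the same order at each point other than a break point (Theorem 2).

2. For the centered nonlinearity, these rates hold under every noise which is independent of the input and has bounded second moments. Neither stationarity nor decay of correlations is needed, and the input density need not be smooth.

3. For $N\ge2$, the minimax integrated error of one-pass algorithms with $B$ bits of memory is
$$k^{-\frac{2s}{2s+1}}+B^{-2s}+(kB)^{-\frac12},\tag{1}$$
up to logarithmic factors (Theorem 3 and Corollary 1).

4. For $N\ge 2$, the optimal rate thus requires about $k^{\max\{1,\,2s-1\}/(2s+1)}$ bits. For $s>1$ this is polynomially more than is needed without jumps. The piecewise-Lipschitz class is the critical case.

There are limitations. The algorithm is tuned using $s$, a lower bound on the input density, and a threshold depending on the bounds in the assumptions. The upper and lower bounds on memory differ by powers of $\ln k$.

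Several tools are borrowed. Thresholding of local details comes from wavelet shrinkage (Donoho and Johnstone, 1998; Binev *et al.*, 2005), piecewise-polynomial details from Alpert (1993), and majority voting from streaming algorithms (Alon *et al.*, 1999). Efromovich (1999) and Kulik and Raimondo (2009) observed that long-memory noise affects the level of a regression function rather than its shape. The third term of the lower bound adapts the hide-and-seek argument of Shamir (2014). A similar trade-off between samples and memory occurs in the needle problem (Crouch *et al.*, 2016; Lovett and Zhang, 2023).

## 2. Problem statement

The system is described by
$$y_l=\sum_{i=0}^{\infty}\lambda_i\,m(x_{l-i})+z_l,\tag{2}$$
and we assume the following.

**A1.** The inputs $x_l$, $l\in\mathbb Z$, are i.i.d. on $[0,1)$, with a density $f$ satisfying $0<f_0\le f\le f_1$.

**A2.** The nonlinearity $m$ is measurable and $|m|\le L$.

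**A3.** The impulse response satisfies $\sum_i|\lambda_i|\le\Lambda$ and $\lambda_0\ne0$.

**A4.** The sequence $\{z_l\}$ is independent of the input, and $Ez_l^2\le\sigma^2$ for all $l$, where $\sigma>0$.

**A5.** Only the pairs $(x_l,y_l)$, $l=1,\dots,k$, are measured.

**A6.** Each pair is seen once. The algorithm keeps a state $S_l=F_l(S_{l-1},x_l,y_l)\in\{0,1\}^B$, and its estimate is a function of $S_k$. The maps $F_l$ are arbitrary measurable functions.

The goal is to recover the scaled and centered characteristic
$$\mu(x)=\lambda_0[m(x)-Em(x_0)].$$
In terms of $\mu$, we have
$$y_l=\mu(x_l)+\xi_l+z_l,\qquad \xi_l=\lambda_0Em(x_0)+\sum_{i\ge1}\lambda_im(x_{l-i}).\tag{3}$$

Let $\mathcal F_l$ be generated by the entire noise sequence and the inputs up to time $l$. Apart from A1 and the smoothness of $\mu$, the upper bounds use only these features of (3):

- $\mu$ is bounded and centered, and $x_l$ is independent of $\mathcal F_{l-1}$;
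- $\xi_l$ is uniformly bounded and $\mathcal F_{l-1}$-measurable;
- $z_l$ is $\mathcal F_0$-measurable, with uniformly bounded second moment.

We write $\ell=\ln k$ and take $k$ sufficiently large throughout. The letter $c$ denotes positive constants depending only on $s,N,L,\Lambda,\sigma,f_0,f_1$ and the threshold $\tau$ introduced below. The norms of $L^2(dx)$ and $L^2(f\,dx)$ on $[0,1)$ are $\|\cdot\|$ and $\|\cdot\|_f$. They are equivalent by A1.

**Remark 1.** Śliwiński *et al.* (2013) estimate $\mu+\beta$, where $\beta=Em(x_0)\sum_{i\ge0}\lambda_i$. Let $\bar y_k,\bar z_k$ be the means of the first $k$ outputs and noise values. Minkowski's inequality gives $E(\bar y_k-\beta-\bar z_k)^2\le\Lambda^2L^2/k$. Adding $\bar y_k$ to our estimate therefore recovers $\mu+\beta$, with an additional mean square error of at most $c(1/k+E\bar z_k^2)$.

Some condition on $\bar z_k$ is unavoidable for that target. The stationary noise $z_l\equiv Z$, with $EZ=0$, shifts their estimate by $Z$. Their theorems, stated for arbitrary correlation and proved for white noise, need such a condition too.

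**Remark 2.** The input may also take values outside $[0,1)$, provided that $Em^2(x_0)<\infty$. Discard the corresponding pairs, let $k$ count the retained ones, and center $\mu$ under the conditional input law. Include the retention times and the discarded inputs in $\mathcal F_0$, and add the contribution of the discarded inputs to $z_l$. The three listed features persist. Hence so do Theorems 1 and 2, with constants depending also on the discarded part.

## 3. Identification algorithm

Fix $s>0$ and put $q=\lceil s\rceil-1$. For an interval $C\subset[0,1)$, let $\pi_C(x)$ be the vector of Legendre polynomials of degrees $0,\dots,q$, rescaled to $C$ and zero outside it. We normalize it so that $\int\pi_C\pi_C^T=|C|I$ and its first component is $\mathbf 1_C$.

A *window* $W$ is a set of $n$ consecutive instants. During $W$, the following sums are updated, starting from zero:
$$G\leftarrow G+\pi_C(x_l)\pi_C(x_l)^T,\quad b\leftarrow b+\pi_C(x_l)y_l,\quad Y\leftarrow Y+y_l,\quad Q\leftarrow Q+y_l^2.\tag{4}$$
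Each increment is rounded entrywise to the nearest multiple of $k^{-2}$. At the end of the window we set $\hat v_W=1+Q/n$ and
$$\hat p_{C,W}=\begin{cases}\pi_C^TG^{-1}b-(Y/n)\mathbf 1_C&\text{if }G\succeq\frac12f_0n|C|I,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$
For $s\le1$, $G$ counts the inputs in $C$, and $G^{-1}b$ is the Haar local mean.

Choose a threshold $\tau>0$ and an integer $M$ with $\ell^2\le M\le k/\ell^2$. The latter controls the memory. Put
$$j_0=\big\lfloor\log_2\min\{M,k^{1/(2s+1)}\}\big\rfloor,\qquad J=\big\lceil\log_2(\sqrt{kM}/\ell)\big\rceil,$$
$$H=\lceil2^J/M\rceil,\qquad R=\lceil64\ell\rceil,\qquad n_0=\lfloor k/(2HR)\rfloor.$$
Then
$$2^{j_0}\le M\le2^J\le\frac{2k}{\ell^2},\qquad2^{-J}\le\frac{\ell}{\sqrt{kM}},\qquad\frac1{n_0}\le\frac c{\sqrt{kM}}.\tag{6}$$
A dyadic interval of *generation* $j$ has the form $[i2^{-j},(i+1)2^{-j})$.

**Algorithm 1.**

*Step 1 (search).* List the dyadic intervals of generations $j_0\le j<J$ by generation and position. Split the list into at most $H$ consecutive groups of at most $M$ intervals. Give each group in turn $R$ consecutive windows of length $n_0$.

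In each such window $W$, compute
$$\hat\Delta_{C,W}=\hat p_{C',W}+\hat p_{C'',W}-\hat p_{C,W}$$
for every $C$ in the group, where $C',C''$ are the halves of $C$. The window *votes* for $C$ if
$$\|\hat\Delta_{C,W}\|^2>\tau\,\hat v_W\big(n_0^{-1}+|C|^{2s+1}\big).\tag{7}$$
*Mark* $C$ if it receives more than $R/2$ votes and fewer than $\lfloor\ell^2\rfloor$ intervals have been marked so far. On leaving a group, erase everything except the list of marked intervals.

*Step 2 (partition).* Cut $[0,1)$ at the multiples of $2^{-j_0}$, and at the endpoints and midpoints of the marked intervals. Call the resulting partition $\Pi$.

*Step 3 (fit).* Use the window $W^*=\{\lfloor k/2\rfloor+1,\dots,k\}$ and return
$$\hat\mu_k=\sum_{C\in\Pi}\hat p_{C,W^*}.$$

*Overflow rule.* If some $|y_l|$ exceeds $k$, stop and return zero.

Step 1 takes at most $HRn_0\le k/2$ measurements. The partition has at most $2^{j_0}+3\ell^2$ intervals, with lengths between $2^{-J}$ and $2^{-j_0}$.

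The choice of $J$ reflects a balance. A jump located to within $2^{-J}$ contributes a squared error of order $2^{-J}$. Watching $2^J$ intervals, $M$ at a time, leaves about $kM2^{-J}$ measurements for each group, so details with squared norm below $2^J/(kM)$ go unnoticed. The two losses meet at $(kM)^{-1/2}$.

## 4. Convergence of the algorithm

The overflow rule is triggered with probability at most $\sum_{l\le k}Ey_l^2/k^2\le c/k$. Since $\mu$ is bounded, the rule adds at most $c/k$ to every mean square error below. We therefore analyze the algorithm without it.

Let $p_C$ be the best approximation of $\mu$ on $C$, in $\|\cdot\|_f$, by a polynomial of degree at most $q$, extended by zero. Put
$$e(C)=\inf_{\deg p\le q}\ \sup_C|\mu-p|,\qquad v_W=1+\frac1n\sum_{l\in W}z_l^2.$$
The variable $v_W$ is $\mathcal F_0$-measurable, and $Ev_W\le1+\sigma^2$.

**Lemma 1.** *Let A1–A4 hold. Let $W=\{t+1,\dots,t+n\}\subset\{1,\dots,k\}$, and let $C$ be an $\mathcal F_t$-measurable interval with $|C|\ge1/k$. Then*
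$$E\big(\|\hat p_{C,W}-p_C\|^2\mid\mathcal F_t\big)\le\frac{cv_W}{n},\tag{8}$$
*and, for $x\in C$,*
$$E\big(|\hat p_{C,W}(x)-\mu(x)|^2\mid\mathcal F_t\big)\le c\,e(C)^2+\frac{cv_W}{n|C|}.\tag{9}$$

The proof is in Appendix A. The first theorem needs no smoothness.

**Theorem 1.** *Under A1–A4, for any fixed $s,\tau>0$ and any $M=M(k)\in[\ell^2,k/\ell^2]$,*
$$E\|\hat\mu_k-\mu\|^2\to0\quad\text{as }k\to\infty.$$
*Moreover, $E|\hat\mu_k(x)-\mu(x)|^2\to0$ at every continuity point of $m$.*

*Proof.* Write $P_\Pi\mu=\sum_{C\in\Pi}p_C$. Let $P_j\mu$ be the same sum over the dyadic intervals of generation $j$. These are orthogonal projections in $L^2(f\,dx)$.

**Variance error.** The partition is $\mathcal F_{\lfloor k/2\rfloor}$-measurable, so (8) gives
$$E\|\hat\mu_k-P_\Pi\mu\|^2\le\frac{c(2^{j_0}+3\ell^2)}k\le ck^{-\frac{2s}{2s+1}}.\tag{10}$$

**Bias error.** Since $\Pi$ refines generation $j_0$ and $j_0\to\infty$,
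$$\|\mu-P_\Pi\mu\|_f\le\|\mu-P_{j_0}\mu\|_f\to0.$$
This proves the first claim.

For the second, apply (9) to the interval $C\in\Pi$ containing $x$. We have $e(C)\le\sup_{|u-x|\le2^{-j_0}}|\mu(u)-\mu(x)|\to0$, while $k|C|\ge\ell^2/2$ by (6). ■

### 4.1. Convergence rate

We say that $m\in\mathcal H(s,N,L)$ if $|m|\le L$ and at most $N$ *break points* divide $[0,1)$ into left-closed, right-open pieces, on each of which $m$ is $q$ times differentiable and
$$|m^{(q)}(u)-m^{(q)}(u')|\le L|u-u'|^{s-q}.$$
The break points may be arbitrarily close to one another. For $s=1$, this is the piecewise-Lipschitz class.

**Theorem 2.** *Let A1–A4 hold and let $m\in\mathcal H(s,N,L)$. There is $\tau_0$, depending only on the constants in these assumptions, such that for fixed $\tau\ge\tau_0$ and every integer $M\in[\ell^2,k/\ell^2]$,*
$$E\|\hat\mu_k-\mu\|^2\le c\Big(k^{-\frac{2s}{2s+1}}+M^{-2s}+\frac{N\ln k}{\sqrt{kM}}\Big).\tag{11}$$
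*At every $x$ whose distance from the break points exceeds $2^{-j_0}$,*
$$E|\hat\mu_k(x)-\mu(x)|^2\le c\big(k^{-\frac{2s}{2s+1}}+M^{-2s}\big).\tag{12}$$
*In particular, both errors are $\mathcal O(k^{-2s/(2s+1)})$ for*
$$M=\Big\lceil\max\big\{k^{\frac1{2s+1}},\ k^{\frac{2s-1}{2s+1}}\ln^2k\big\}\Big\rceil.\tag{13}$$

*Proof.* Call a dyadic interval *regular* if its interior contains no break point. Each generation has at most $N$ irregular intervals. Define the true details by
$$\Delta_C=p_{C'}+p_{C''}-p_C.$$
For regular $C$, Taylor's formula gives $e(C)\le c|C|^s$. Since $\Delta_C$ is an orthogonal projection of $\mu\mathbf 1_C-p_C$,
$$\|\Delta_C\|_f^2\le\|\mu\mathbf 1_C-p_C\|_f^2\le c|C|^{2s+1}\qquad(C\text{ regular}).\tag{14}$$

For an interval $C$ examined in Step 1, let $\bar v_C$ be the mean of $v_W$ over its $R$ windows. Appendix B constructs an event $\mathcal A\in\mathcal F_{\lfloor k/2\rfloor}$ with $P(\mathcal A^c\mid\mathcal F_0)\le1/k$. On this event, no regular interval is marked, and
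$$\|\Delta_C\|^2\le c\,\bar v_C\big(n_0^{-1}+|C|^{2s+1}\big)\quad\text{for every examined, unmarked }C.\tag{15}$$

**Global error.** The spaces onto which the $P_j$ project are nested. Hence
$$\mu=P_{j_0}\mu+\sum_{C\text{ examined}}\Delta_C+(\mu-P_J\mu)$$
is an orthogonal decomposition. The function $P_{j_0}\mu+\sum_{C\text{ marked}}\Delta_C$ is a polynomial of degree at most $q$ on each interval of $\Pi$. Therefore
$$\|\mu-P_\Pi\mu\|_f^2\le\sum_{C\text{ examined, unmarked}}\|\Delta_C\|_f^2+\|\mu-P_J\mu\|_f^2.\tag{16}$$

We bound the right-hand side in three parts.

- By (14), the regular intervals contribute at most $c\sum_{j\ge j_0}2^{-2sj}\le c2^{-2sj_0}$.
- By (15) and $E\bar v_C\le1+\sigma^2$, the expected contribution of the irregular intervals on $\mathcal A$ is at most $c(NJ/n_0+2^{-2sj_0})$.
- By (14) and the boundedness of $\mu$, the last term is at most $c(2^{-2sJ}+N2^{-J})$.

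On $\mathcal A^c$, the left-hand side of (16) is at most $\|\mu\|_f^2\le c$. Using (6) and $J\le c\ell$, we obtain
$$E\|\mu-P_\Pi\mu\|^2\le c\Big(2^{-2sj_0}+\frac{N\ell}{\sqrt{kM}}+\frac1k\Big).$$
Together with (10) and the definition of $j_0$, this gives (11).

**Pointwise error.** The interval $C_0$ of generation $j_0$ containing $x$ is regular. On $\mathcal A$, every marked interval lies in an irregular interval of generation $j_0$, so $C_0\in\Pi$. By (9), the contribution of $\mathcal A$ is at most $c(2^{-2sj_0}+2^{j_0}/k)$.

On $\mathcal A^c$, (9) bounds the conditional error by $cv_{W^*}$. Moreover, $E(v_{W^*}\mathbf 1_{\mathcal A^c})\le(1+\sigma^2)/k$. This proves (12). The last claim follows by substitution. ■

**Remark 3.** With its recommended scale $K(k)=\lfloor\frac13\log_2k\rfloor$, the estimate of Śliwiński *et al.* (2013) is constant on dyadic intervals of generation $K(k)$. Take $\lambda_0=1$ and $m=\mathbf 1_{[1/3,1)}$. The point $1/3$ divides each dyadic interval containing it in the ratio $1:2$ or $2:1$. The integrated squared error of that estimate is thus at least $\frac292^{-K(k)}\ge\frac29k^{-1/3}$, whatever the data. Theorem 2 gives $\mathcal O(k^{-2/3})$ and retains the pointwise rate.

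**Remark 4.** The horizon need not be known. Run Algorithm 1 afresh on each epoch $(2^i,2^{i+1}]$ and report the last completed estimate. At time $k$, that estimate uses at least $k/4$ measurements. With the choice (13) in each epoch, the optimal rates hold at all large times.

## 5. Numerical properties

The rounding in (4) is included in the preceding analysis, so memory can be counted in bits.

**Lemma 2.** *Algorithm 1 satisfies A6 with $B\le cM\ln k$. It uses $\mathcal O(k\ln k)$ arithmetic operations in total.*

*Proof.* By the overflow rule, each stored sum is a multiple of $k^{-2}$ of magnitude at most $ck^3$. It therefore occupies $\mathcal O(\ln k)$ bits. Step 1 keeps sums for at most $3M$ intervals, $M$ vote counters, and at most $\ell^2\le M$ marked intervals. Step 3 keeps sums for at most $4M$ intervals.

Each measurement affects $\mathcal O(J)$ sums, which can be located in $\mathcal O(\ln k)$ operations. Closing a window costs $\mathcal O(M)$ operations, and $M\le cn_0$ by (6). ■

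### 5.1. Memory requirements

Let $\mathcal R(k,B)$ be the infimum, over all algorithms satisfying A5–A6, of the supremum of $E\|\hat\mu-\mu\|^2$ over all systems satisfying A1–A4 with $m\in\mathcal H(s,N,L)$. The algorithms may use free randomness independent of the data.

**Theorem 3.** *Let $N\ge2$. For all large $k$ and every $B\ge1$,*
$$\mathcal R(k,B)\ge\frac1c\Big(k^{-\frac{2s}{2s+1}}+B^{-2s}+\frac1{\sqrt{kB}\,\ln^2k}\Big).\tag{17}$$
*The bound already holds for memoryless systems with uniform input and white Laplace noise.*

The proof is in Appendix C. The third term comes from a narrow pulse at an unknown position. Such a pulse is cheap to describe but expensive to find in one pass.

**Corollary 1.** *For $N\ge2$, $\mathcal R(k,B)$ agrees with (1) up to powers of $\ln k$. Put*
$$b^*=\frac{\max\{1,\,2s-1\}}{2s+1}.$$
*The error $\mathcal O(k^{-2s/(2s+1)})$ is attainable with $\mathcal O(k^{b^*}\ln^3k)$ bits, and it requires $\Omega(k^{b^*}\ln^{-4}k)$ bits.*

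*Proof.* The lower bounds follow from (17). If $B\ge c\ell^3$ with $c$ large enough, use (11) with the largest admissible $M$ allowed by Lemma 2. Then $M$ is of order $\min\{B/\ell,k/\ell^2\}$, and
$$\mathcal R(k,B)\le c\Big(k^{-\frac{2s}{2s+1}}+(\ell/B)^{2s}+\ell^{3/2}(kB)^{-1/2}\Big).$$
For smaller $B$, the zero estimate has error at most $c\ell^{6s}B^{-2s}$. The stated sufficient memory follows from (13) and Lemma 2. ■

**Remark 5.** For $N=0$, the last term in (11) vanishes, and $\mathcal O(k^{1/(2s+1)}\ln k)$ bits suffice. Jumps thus leave the memory exponent unchanged for $s\le1$ and increase it for $s>1$. For $s=2$, allowing two jumps raises it from $1/5$ to $3/5$, although the optimal error remains $k^{-4/5}$.

## 6. Conclusions

Under A1–A4, a piecewise Hölder nonlinearity of known smoothness can be recovered in one pass at the optimal rate, both pointwise and over the whole interval. The rate of the centered estimate is unaffected by the roughness of the input density and by the correlation of the noise. When at least two break points are allowed, the dependence of the minimax error on memory is given by (1), up to logarithmic factors. The exact logarithmic factors and adaptation to unknown $s$ are not settled here.

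### 6.1. Examples of Hammerstein-type structures

The upper bounds use only the features of (3) listed in Section 2, so they cover related systems.

In a Uryson system, suppose that all other branches are stable, have bounded nonlinearities, and have a delay of at least one step. Their sum is bounded and $\mathcal F_{l-1}$-measurable, and it can be included in $\xi_l$.

In a MISO system, suppose that the other inputs and the noise are jointly independent of $\{x_l\}$. The outputs of the other branches can then be included in $z_l$ whenever their second moments are bounded. Those inputs may be correlated and nonstationary.

In both cases, Theorems 1 and 2 apply to the nonlinearity of the selected branch.

## Appendix A. Analysis of the local fit

We prove Lemma 1. All expectations involving the window are conditional on $\mathcal F_t$. Write $h=|C|$, $\pi=\pi_C$, $v=v_W$ and $\eta_l=\xi_l+z_l$, and put
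$$\bar\pi=\int\pi f,\qquad\Gamma=\int\pi\pi^Tf,\qquad\theta=\Gamma^{-1}\int\pi\mu f.$$
Then $p_C=\pi^T\theta$ and
$$|\pi|\le c,\qquad|\bar\pi|\le ch,\qquad f_0hI\preceq\Gamma\preceq f_1hI,\qquad|\theta|\le c.$$
Let $e_0$ be the first coordinate vector, and set $U=b-(Y/n)Ge_0-G\theta$. When the test in (5) is passed,
$$\hat p_{C,W}-p_C=\pi^TG^{-1}U.\tag{A1}$$

**Variance term.** Let $G^0$ and $U^0$ be the quantities computed without rounding, and let $\bar y$ be the exact mean output over $W$. Substituting (3) gives
$$U^0=\sum_{l\in W}\pi(x_l)(\mu-p_C)(x_l)+\sum_{l\in W}[\pi(x_l)-\bar\pi]\eta_l-\bar y\sum_{l\in W}[\pi(x_l)-\bar\pi]-\bar\pi\sum_{l\in W}\mu(x_l).$$
The term $\bar\pi\sum_l\eta_l$, through which the correlation of the noise would enter, has canceled. The four remaining terms are bounded as follows.

1. The first has i.i.d. summands, centered by the definition of $p_C$. Its second moment is at most $cnh$.
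2. The second is a martingale, because $\eta_l$ is $\mathcal F_{l-1}$-measurable. Since $\eta_l^2\le c(1+z_l^2)$, its second moment is at most $cnhv$.
3. In the third, $\bar y^2\le cv$ holds pathwise, so its second moment is at most $cnhv$.
4. The fourth has second moment at most $cnh^2$, because $\mu$ is centered.

Rounding gives $\|G-G^0\|\le cnk^{-2}$ and $|U-U^0|^2\le cn^2k^{-4}v\le cnhv$. Thus $E|U|^2\le cnhv$. By (A1), the event that the test is passed contributes at most
$$ch\,\frac{E|U|^2}{(nh)^2}\le\frac{cv}n$$
to the left-hand side of (8).

**Failed test.** For large $k$, we have $\|G-G^0\|\le f_0nh/4$. Failure therefore implies $\|G^0-n\Gamma\|\ge f_0nh/4$. Since $E\|G^0-n\Gamma\|^2\le cnh$, this has probability at most $c/(nh)$. The squared error on this event is $\|p_C\|^2\le ch$. Its contribution is at most $c/n$, and (8) follows.

**Pointwise bound.** A polynomial $p$ of degree at most $q$ satisfies $\sup_C|p|^2\le c\|p\mathbf 1_C\|^2/h$. The map $g\mapsto\pi^T\Gamma^{-1}\int\pi gf$ reproduces such polynomials and has norm at most $c$ in the supremum norm on $C$. Hence $|p_C(x)-\mu(x)|\le c\,e(C)$. These two facts and (8) give (9). ■

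## Appendix B. Analysis of the search

Since $y_l-z_l$ is uniformly bounded,
$$\hat v_W\ge1,\qquad v_W/c\le\hat v_W\le cv_W.\tag{B1}$$
Call a window $W$ *accurate* for $C$ if
$$\|\hat\Delta_{C,W}-\Delta_C\|^2\le c_1v_W/n_0.$$
Apply (8) to $C,C',C''$, and use Markov's inequality. For a suitable $c_1$, the conditional probability that $W$ is inaccurate, given the $\sigma$-field at its start, is at most $1/8$.

By the Azuma–Hoeffding inequality, the conditional probability given $\mathcal F_0$ that at least $R/4$ of the windows of $C$ are inaccurate is at most
$$\exp\{-2(R/8)^2/R\}=e^{-R/32}\le k^{-2}.$$
Let $\mathcal A$ be the event that every examined interval has fewer than $R/4$ inaccurate windows. There are fewer than $2^J\le k$ examined intervals, so $P(\mathcal A^c\mid\mathcal F_0)\le1/k$. Assume now that $\mathcal A$ occurs.

**Regular intervals.** If $C$ is regular and $W$ is accurate, then (14) and (B1) give
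$$\|\hat\Delta_{C,W}\|^2\le c_2\hat v_W\big(n_0^{-1}+|C|^{2s+1}\big),$$
where $c_2$ does not depend on $\tau$. Take $\tau_0=c_2$. Only inaccurate windows can then vote for $C$, so $C$ is not marked.

Consequently, at most $NJ$ intervals receive a majority. For large $k$, this is less than $\lfloor\ell^2\rfloor$, and all of them are marked.

**Unmarked intervals.** An unmarked interval $C$ therefore has at least $R/2$ windows which do not vote for it. At least $R/4$ of these are accurate. For each such window, (7) and (B1) give
$$\|\Delta_C\|^2\le2\|\hat\Delta_{C,W}\|^2+2c_1v_W/n_0\le cv_W\big(n_0^{-1}+|C|^{2s+1}\big).$$
The mean of $v_W$ over these windows is at most $4\bar v_C$. Averaging proves (15). ■

## Appendix C. Lower bound

We prove Theorem 3. Take uniform input, $\lambda_0=\Lambda$, and $\lambda_i=0$ for $i\ge1$. Let the noise be i.i.d. with density $(2\gamma)^{-1}e^{-|z|/\gamma}$, where $2\gamma^2=\sigma^2$. A shift by $t$ changes the log-density by at most $|t|/\gamma$. It produces a Kullback–Leibler divergence of at most $t^2/(2\gamma^2)$.

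Both arguments below bound an average risk over a finite family. We may therefore fix any auxiliary randomness used by the algorithm.

**The first two terms.** Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For $\omega\in\{0,1\}^r$, put
$$m_\omega(x)=\varepsilon r^{-s}\sum_{i=0}^{r-1}\omega_i\psi(rx-i).$$
For a small fixed $\varepsilon$, these functions are centered and belong to $\mathcal H(s,0,L)$.

For $r\ge8$, the Varshamov–Gilbert lemma gives at least $2^{r/8}$ words with pairwise Hamming distances at least $r/8$ (Tsybakov, 2009, Lemma 2.9). The corresponding targets have pairwise squared distances at least $r^{-2s}/c$. Choose $\omega$ uniformly among these words. The mutual information satisfies
$$I(\omega;S_k)\le\min\{B\ln2,\ ckr^{-2s}\}.$$

Take $r=\lceil c_*\min\{B,k^{1/(2s+1)}\}\rceil$, with a sufficiently large constant $c_*$. Then $I(\omega;S_k)+\ln2\le(r/16)\ln2$. By Fano's inequality, every rule for recovering $\omega$ from $S_k$ errs with probability at least $1/2$. Applying this to the target nearest to $\hat\mu$ bounds the risk below by $r^{-2s}/c$. This gives the first two terms of (17).

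**The third term.** If $B>k$, this term is dominated by the first. Assume that $B\le k$, and put
$$d=\lceil20\sqrt{kB}\rceil,\qquad u=\lceil\ln k\rceil,\qquad a=\frac{\gamma\ln2}{\Lambda u}.$$
Divide $[0,1)$ into equal intervals $C_1,\dots,C_d$, and let $m_i=a\mathbf 1_{C_i}$. For large $k$, these functions belong to $\mathcal H(s,2,L)$. Their targets satisfy
$$\|\mu_i-\mu_{i'}\|^2=2\Lambda^2a^2/d\qquad(i\ne i').\tag{C1}$$

Split time into $T=\lceil k/d\rceil$ consecutive blocks of at most $d$ instants. Let $\mathcal E$ be the event that no interval receives more than $u$ inputs in any block. Then
$$P(\mathcal E^c)\le dT/u!\le22k/u!\to0.$$
Condition on an input sequence in $\mathcal E$. Write $\mathbb P_i$ for the conditional law under $m_i$, and $\mathbb P_0$ for that under $m=0$.

Consider one block and fix the state at its start. Let $Z_i$ be the vector of outputs in the block whose inputs lie in $C_i$. The final state $S$ is a function of $Z_1,\dots,Z_d$, which are independent under $\mathbb P_0$. The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for this block is a function $g_i(Z_i)$. By the choice of $a$, it takes values in $[1/2,2]$.

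The likelihood ratio of the state is therefore
$$\rho_i(S)=E_0[g_i(Z_i)\mid S]\in[1/2,2],\qquad E_0\rho_i(S)=1.$$
Since $\rho-1-\ln\rho\le2(\rho-1)^2$ for $\rho\ge1/2$,
$$D(\mathbb P_0^S\,\|\,\mathbb P_i^S)=E_0[\rho_i-1-\ln\rho_i]\le2E_0(\rho_i-1)^2.$$
The quantity $|\rho_i(S)-1|$ is at most $3/2$ times the total variation distance between the conditional law of $Z_i$ given $S$ and its unconditional law, both under $\mathbb P_0$. Pinsker's inequality now yields
$$D(\mathbb P_0^S\,\|\,\mathbb P_i^S)\le\tfrac94I_0(Z_i;S).$$
By independence,
$$\sum_iI_0(Z_i;S)\le I_0(Z_1,\dots,Z_d;S)\le B\ln2.$$
The sum of the $d$ divergences is thus at most $2B$, whatever the initial state.

Under each law, the states at the ends of the blocks form a Markov chain. In the chain rule for $D(\mathbb P_0\|\mathbb P_i)$, all expectations are taken under $\mathbb P_0$, so the bounds can be summed over $i$ and over the blocks:
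$$\sum_{i=1}^dD(\mathbb P_0^{S_k}\,\|\,\mathbb P_i^{S_k})\le2BT.$$
For any decision $\hat\imath$ based on $S_k$, the inequalities of Pinsker and Jensen give
$$\frac1d\sum_{i=1}^d\mathbb P_i(\hat\imath=i)\le\frac1d+\sqrt{\frac{BT}d}\le\frac1d+\sqrt{\frac Bd+\frac{kB}{d^2}}<\frac12.$$

Let $\hat\imath$ index the target nearest to $\hat\mu$. After the conditioning is removed, its average error probability is at least $1/4$ for large $k$. By (C1), each wrong decision entails $\|\hat\mu-\mu_i\|^2\ge\Lambda^2a^2/(2d)$. Hence
$$\max_iE_i\|\hat\mu-\mu_i\|^2\ge\frac{\Lambda^2a^2}{8d}\ge\frac1{c\sqrt{kB}\,\ln^2k}.$$
The maximum of the three lower bounds is at least one third of their sum, which proves (17). ■
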